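# The Exact Worst-case Price of a Link Budget in Laplacian Matrix Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much mixing speed decentralized learning must give up when each node may use only $d$ links per iteration on average. The setting is Laplacian matrix sampling with equal link costs and any number of candidate matrices: mixing matrices are drawn i.i.d., and speed is measured by the gap $1-\rho$, where $\rho=\|\mathbb E[W^\top W]-J\|$ and $J$ is the exact averaging matrix. For every $r\in[0,1)$ and $d>0$, we determine the largest gap that can be guaranteed on all topologies whose unbudgeted gap, under nonnegative link weights, is at least $1-r^2$. For integers $d\ge 2+1/r$, it equals $\frac{d(d-1)}{(d+r)^2}(1-r^2)$. A scaled average of independent random matchings attains the optimum, and even asymmetric or signed matrices cannot improve it. For fixed $r\in(0,1)$ and large $d$, the worst-case fraction of the gap lost is thus asymptotic to $(1+2r)/d$, whereas deterministic designs lose $\Theta(1/\sqrt d)$. If speed is instead measured by the asymptotic mean-square consensus rate, the worst-case loss under an integer budget $d$ tends to exactly $1/(d+1)$ as $r\to1$.**

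***Index Terms*—Decentralized learning, mixing matrix design, matching polytope, graph sparsification, lower bounds.**

## I. Introduction

In decentralized learning, $m$ nodes train a common model by alternating local gradient steps with weighted averaging among neighbors [2]. The weights form the mixing matrix. Each nonzero off-diagonal entry requires transmitting a model, so sparse matrices are cheap to apply. They also tend to mix slowly, which lengthens training.

Chiu, Zhang, He, Wang, and Swami [1] formulated this tradeoff as *Laplacian matrix sampling*: choose a distribution over weighted Laplacians that minimizes the convergence parameter $\rho$ under a budget on expected cost. Their guarantee concerns equal link costs. Suppose that the unbudgeted optimum is $\rho=r^2$ and that the budget allows average degree $d=\Omega(\log m)$. Then spectral sparsification gives $\sqrt\rho\le r+O(\sqrt{\log m/d})$ [1, Theorems IV.4–IV.5].

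This raises two questions. (i) What is the best guarantee that can be stated in terms of $r$ and $d$? (ii) Is randomization across iterations needed to reach it? We answer the first exactly, for every $r$ and $d$. For the second, we show that at fixed $r>0$, a deterministic design needs quadratically larger degree to guarantee the same small loss.

### A. Related Work

**Budgeted mixing matrix design.** Xiao and Boyd [7] optimized a fixed mixing matrix by semi-definite programming (SDP). Random topologies were optimized in [8], [11], [12], and MATCHA [3] introduced the sampling of matchings into learning. Following [1], Zhang, Chiu, and He [5] considered per-node budgets. They obtained $\rho\le4(d-1)/d^2$ on complete graphs and gave a heuristic for other graphs. Zhang, Nguyen, and He [6] added broadcast costs and multiple phases, and analyzed their broadcast design on complete graphs. Our guarantee applies to every connected topology.

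**Random sparse topologies.** When all pairs of nodes can communicate, EquiTopo [9] obtains a constant gap at degree one. Epidemic Learning [10] obtains the contraction factor $\frac1{d+1}(1-\frac d{m-1})$ from random $d$-regular graphs. As $m\to\infty$, this is the endpoint $r=0$ of our formula. We know of no earlier exact worst-case tradeoff for $r>0$.

**Graph sparsification.** The analysis in [1] uses the sparsifiers of Spielman and Srivastava [13]. Those of Batson, Spielman, and Srivastava [14] remove the logarithm, losing a fraction $O(1/\sqrt d)$ of the gap. Lower bounds for complete graphs cannot show that this loss is necessary, because there a fixed matrix already loses only $O(1/d)$ [5]. Chu et al. [15] used degree-preserving sampling, including sums of random matchings, to reduce the variance of Laplacian quadratic forms. Our design uses the same principle.

**Proof techniques.** We use Edmonds' matching polytope [16], embedding certificates of the kind developed for fastest mixing [18], and random Cayley graphs in the manner of Alon and Roichman [19]. Lemma V.3 adapts the idea of merging matchings along short alternating paths from Chekuri, Vondrák, and Zenklusen [20].

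### B. Summary of Contributions

For i.i.d. mixing matrices and equal link costs, we prove the following.

1) We give a design that achieves an explicit gap $\Psi(r,d)$ on every topology with unbudgeted gap at least $1-r^2$. It meets the budget $d$ simultaneously in average degree, expected degree at each node, and expected number of matchings.

2) We construct topologies on which no random mixing matrix of expected average degree $d$ exceeds $\Psi(r,d)$ by more than an arbitrarily small amount. This remains true for asymmetric and signed matrices.

3) Under the average-degree budget, we show that deterministic designs lose a worst-case fraction $\Theta(1/\sqrt d)$ of the gap for each fixed $r\in(0,1)$. For the asymptotic mean-square rate and integer $d$, we show that the worst-case loss of randomized designs tends to $1/(d+1)$ as $r\to1$.

**Roadmap.** Section II formulates the problem, and Section III introduces the scalar optimization that governs it. Section IV gives the design and the lower bound. Section V treats deterministic designs and the asymptotic rate, and Section VI concludes. **Proofs are collected in the Appendix.**

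## II. Background and Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semi-definite order. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_m$. The standard basis vectors are $e_i$, and $J:=\mathbf 1\mathbf 1^\top/m$.

### B. Decentralized Learning

The *base topology* is a connected simple graph $G=(V,E)$ with $m\ge2$ nodes. For a link $e=(i,j)$, let $b_e:=e_i-e_j$. Link weights $\alpha\ge0$ define the Laplacian $L(\alpha):=\sum_e\alpha_eb_eb_e^\top$.

A *design* is a finitely supported random matrix $W=I-L(\alpha)$ with $\alpha\ge0$. As in [1], its diagonal may be negative. We do not limit the size of its support. Decentralized parallel stochastic gradient descent (D-PSGD) uses an independent copy of $W$ in each iteration. The convergence bounds in [1], [3], [5] depend on the design only through
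$$\rho(W):=\|\mathbb E[W^\top W]-J\|.$$
We call $1-\rho(W)$ the *gap*.

The unbudgeted benchmark is the value of the SDP in [1, (21)],
$$r(G):=\min_{\alpha\ge0}\|I-L(\alpha)-J\|\in[0,1).$$
Since $\mathbb E[W^2]\succeq(\mathbb EW)^2$, every design has $\rho(W)\ge r(G)^2$.

For a nonzero Laplacian $L$, the best scaling is $t=2/(\lambda_2+\lambda_m)$, which gives
$$\max_{t\ge0}\,\big(1-\rho(I-tL)\big)=f\!\left(\frac{\lambda_2(L)}{\lambda_m(L)}\right),\qquad f(z):=\frac{4z}{(1+z)^2}.\tag{1}$$
Throughout, we set $\mu:=(1-r)/(1+r)$, so that $f(\mu)=1-r^2$. By (1), $r(G)\le r$ if and only if some Laplacian $\Lambda=L(x)$ on $G$ satisfies
$$\mu(I-J)\preceq\Lambda\preceq I.\tag{2}$$

### C. Cost Model

Let $k_i$ be the number of nonzero off-diagonal entries in row $i$ of $W$. We consider three costs.

1) *Total energy or bandwidth* [1]: $c_{\rm avg}(W):=\frac1m\sum_i\mathbb E[k_i]$.

2) *Energy at the busiest node* [5]: $c_{\rm node}(W):=\max_i\mathbb E[k_i]$.

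3) *Communication time* [3]: $c_{\rm time}(W)$ is the expected minimum number of matchings needed to cover the activated links.

Every design satisfies $c_{\rm avg}\le c_{\rm node}\le c_{\rm time}$.

### D. Design Objective

For each of these costs $c$, the best possible guarantee in terms of $r$ and $d$ is
$$\Gamma_c(r,d):=\inf_{G:\ r(G)\le r}\ \ \sup_{W:\ c(W)\le d}\ \big(1-\rho(W)\big),\tag{3}$$
where $G$ may have any number of nodes. Our goal is to evaluate (3).

## III. Optimization Framework

### A. Reduction to Random Matchings

For a matching $M$, let $L_M:=\sum_{e\in M}b_eb_e^\top$. The spectral bound in (2) implies every constraint of the matching polytope, including the odd-set constraints. Passing to matchings therefore loses nothing in expectation.

**Lemma III.1.** If $x\ge0$ and $L(x)\preceq I$, there is a random matching $M$, supported on at most $|E|+1$ matchings, with $\Pr[e\in M]=x_e$ for all $e$. In particular, $\mathbb E[L_M]=L(x)$.

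Apply the lemma to $\Lambda$ in (2). For independent copies $M_1,\dots,M_k$ and a step size $u\ge0$, set
$$W=I-\frac uk\sum_{j=1}^kL_{M_j}.\tag{4}$$
Because $L_M^2=2L_M$, expanding the square gives
$$I-\mathbb E[W^2]=h_k(u,\Lambda),\qquad h_k(u,z):=2uz-u^2\,\frac{2z+(k-1)z^2}{k}.\tag{5}$$
For $k=0$, we set $W=I$ and $h_0=0$.

### B. Scalar Parameter Optimization

For $d>0$, let $\kappa$ be the random variable on $\{\lfloor d\rfloor,\lceil d\rceil\}$ with mean $d$. The function $h_k$ is concave in $z$, so only the endpoints of $[\mu,1]$ matter. This leads to
$$\Psi(r,d):=\max_{u_k\in[0,k]}\ \min_{z\in\{\mu,1\}}\ \mathbb E[h_\kappa(u_\kappa,z)],\tag{6}$$
a concave maximization with one variable $u_k$ for each value of $\kappa$.

**Lemma III.2.** For $r\in[0,1)$ and integer $d\ge1$,
$$\Psi(r,d)=\begin{cases}\dfrac{d(1-r)}{d+1-(d-3)r}&\text{if }(d-2)r\le1,\\[3mm]\dfrac{d(d-1)}{(d+r)^2}\,(1-r^2)&\text{if }(d-2)r\ge1.\end{cases}\tag{7}$$
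The optimal step size is $\min\Big\{\dfrac{d}{2+(d-1)\mu},\ \dfrac{d(1+r)}{d+r}\Big\}$.

The lower bound uses the dual of (6). For $\theta\in[0,1]$, define
$$a_1:=(1-\theta)\mu+\theta,\qquad a_2:=(1-\theta)\mu^2+\theta,\qquad g_\theta(k):=\frac{a_1^2\,k}{2a_1+(k-1)a_2}.$$

**Lemma III.3.** The function $g_\theta$ is nonnegative, increasing, and concave on $[0,\infty)$. For all $r\in[0,1)$ and $d>0$, we have $\Psi(r,d)=\min_{\theta\in[0,1]}\mathbb E[g_\theta(\kappa)]$.

## IV. Worst-case Optimal Design

### A. Algorithm

**Algorithm 1: Averaged Matching Sampling**

*Input:* a Laplacian $\Lambda=L(x)$ satisfying (2), and a budget $d$.

1. Express $x$ as a distribution over matchings by Lemma III.1.
2. Compute step sizes $u_k$ that solve (6).
3. In each iteration, draw $\kappa$, draw $\kappa$ independent matchings, and use (4) with $k=\kappa$ and $u=u_\kappa$.

For rational $x$, step 1 takes polynomial time [17]. For integer $d$, step 2 is given by Lemma III.2. The nodes can execute step 3 from a shared random seed, as in [1].

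**Theorem IV.1.** Let $r\in[0,1)$ and $d>0$. On every $G$ with $r(G)\le r$, Algorithm 1 gives a design with $c_{\rm time}(W)\le d$ and $1-\rho(W)\ge\Psi(r,d)$.

*Remark:* A loss of order $1/d$ already follows from the standard second-moment formula for independent links (cf. [3], [12]). Activate each $e$ independently with probability $p_e=\min\{1,dx_e\}$ and weight $ux_e/p_e$. Then $c_{\rm node}\le d$ and $I-\mathbb E[W^2]\succeq2u(1-u/d)\Lambda-u^2\Lambda^2$. Taking $u=d(1+r)/(d+1+r)$ guarantees the fraction $(d/(d+1+r))^2$ of $1-r^2$. Algorithm 1 improves the leading loss from $(2+2r)/d$ to $(1+2r)/d$ and also controls communication time. We show next that its guarantee is exactly optimal.

### B. Lower Bound

A competing design could correlate links, select favorable groups of neighbors, or concentrate its budget on a few nodes. We construct a topology with an embedding in which all groups of $k$ neighbors look nearly alike. Concavity of $g_\theta$ then rules out any gain from uneven degrees.

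**Lemma IV.2.** For every $r\in[0,1)$ and $\epsilon\in(0,1)$, there are a regular graph $G$ with $r(G)\le r$ and $m\ge1/\epsilon$, and unit vectors $(y_i)_{i\in V}$ with $\sum_iy_i=0$, such that:

1) $|\langle y_i,y_j\rangle-(1-\mu)|\le\epsilon$ whenever $i$ and $j$ are adjacent;

2) $|\langle y_j,y_l\rangle-(1-\mu)^2|\le\epsilon$ whenever $j\ne l$ have a common neighbor.

If $r>0$, then $G$ can be taken triangle-free.

**Theorem IV.3.** Let $G$ be as in Lemma IV.2, and let $d>0$. Let $W$ be any finitely supported random real matrix whose rows and columns sum to one and whose off-diagonal entries vanish outside the links of $G$. If $c_{\rm avg}(W)\le d$, then
$$1-\rho(W)\le\Psi(r,d)+\epsilon\,(3+8d/\mu).$$

This theorem assumes neither symmetry nor any condition on the signs or sizes of the weights.

### C. Overall Result

**Corollary IV.4.** For all $r\in[0,1)$, all $d>0$, and each $c\in\{c_{\rm avg},c_{\rm node},c_{\rm time}\}$,
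$$\Gamma_c(r,d)=\Psi(r,d).$$
For integer $d\ge1$, the largest fraction of the unbudgeted gap that can be guaranteed on all topologies is
$$\inf_G\ \sup_{W:\ c(W)\le d}\ \frac{1-\rho(W)}{1-r(G)^2}=\phi(d):=\begin{cases}d/8&\text{if }d\le3,\\[1mm]\dfrac{d(d-1)}{(d+1)^2}&\text{if }d\ge3.\end{cases}\tag{8}$$

*Remark:* This also bounds the total training cost. Suppose an iteration costs $C_0+C_1c(W)$ with $C_0,C_1\ge0$. Suppose the iteration count is a nonnegative combination of powers $(1-\rho)^{-t}$ with $t\in[0,1]$, as is the bound derived from [4] in [5, Theorem 2.1]. Take any design $W^*$ with $\rho(W^*)<1$ and $d:=\lfloor c(W^*)\rfloor\ge1$. With $r=r(G)$, Algorithm 1 costs no more per iteration and has at least $\phi(d)$ times the gap of $W^*$. Its total cost is therefore at most $1/\phi(d)=1+3/d+O(d^{-2})$ times that of $W^*$, regardless of $m$.

## V. Performance Comparison

### A. Deterministic Designs

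Let $\Gamma_{\rm det}(r,d)$ be the value of (3) for $c=c_{\rm avg}$ when $W$ must be deterministic.

**Theorem V.1.** For all $r\in(0,1)$ and $d>0$,
$$1-\frac6{\sqrt d}\ \le\ \frac{\Gamma_{\rm det}(r,d)}{1-r^2}\ \le\ 1-\frac r{2+4\sqrt d}.$$

The left inequality follows from [14], and the right one is our contribution. Fix $r\in(0,1)$ and let $\delta\to0$. To guarantee the fraction $1-\delta$ of the gap, a deterministic design needs average degree $\Theta(\delta^{-2})$, while a randomized design needs $(1+2r+o(1))/\delta$. This quantifies the benefit of randomization discussed in [1, Section IV-D3].

### B. Asymptotic Mean-square Rate

The parameter $\rho$ measures contraction over one iteration. Over many iterations, the mean-square consensus error decays at the rate
$$\rho_\infty(W):=\lim_{\tau\to\infty}\big\|\mathbb E[\Pi_\tau^\top\Pi_\tau]-J\big\|^{1/\tau},$$
where $\Pi_\tau$ is a product of $\tau$ independent copies of $W$. We recall its standard operator description (cf. [21]). Let $\mathcal S$ be the space of symmetric matrices $X$ with $X\mathbf 1=0$.

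**Lemma V.2.** Every design satisfies
$$\rho_\infty(W)=\max_{X\in\mathcal S,\ \|X\|_F=1}\mathbb E\operatorname{tr}(WXWX),\qquad\|\mathbb EW-J\|^2\le\rho_\infty(W)\le\rho(W).$$

Thus the unbudgeted optimum of $\rho_\infty$ is again $r(G)^2$. Under a budget, however, $\rho$ charges for sampling noise that later iterations may remove quickly. To exploit this, we need matchings whose links are only weakly correlated.

**Lemma V.3.** Let $x$ be the vector of link probabilities of a random matching, and let $\epsilon\in(0,1)$. There are $s\in[1-\epsilon,1]$ and a random matching $M$ with $\Pr[e\in M]=sx_e$ for all $e$, such that for all $w\in\mathbb R^E$,
$$\operatorname{Var}\Big(\sum_{e\in M}w_e\Big)\le\frac{17}\epsilon\sum_ex_ew_e^2 .$$

Let $\Gamma_\infty(r,d)$ be the value of (3) for $c=c_{\rm avg}$, with $\rho_\infty$ in place of $\rho$.

**Theorem V.4.** For every integer $d\ge1$,
$$\lim_{r\to1}\frac{\Gamma_\infty(r,d)}{1-r^2}=\frac d{d+1}.$$

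*Remark:* In this limit, $\rho$ overstates the worst-case loss by a factor that tends to three as $d$ grows. The design in the proof may exceed degree $d$ at some nodes, so the theorem is claimed only for $c_{\rm avg}$. It concerns consensus, and we do not derive an iteration bound for D-PSGD from it.

### C. Numerical Values

Table I evaluates (7), (8), and Theorem V.4.

**Table I.** Optimal worst-case fraction of the gap retained under $c_{\rm avg}\le d$.

| Criterion | $d=1$ | $2$ | $3$ | $4$ | $8$ | $16$ |
|---|---|---|---|---|---|---|
| $\rho$, $r=0$ | 0.500 | 0.667 | 0.750 | 0.800 | 0.889 | 0.941 |
| $\rho$, $r=1/2$ | 0.222 | 0.381 | 0.500 | 0.593 | 0.775 | 0.882 |
| $\rho$, $r\to1$ | 0.125 | 0.250 | 0.375 | 0.480 | 0.691 | 0.830 |
| $\rho_\infty$, $r\to1$ | 0.500 | 0.667 | 0.750 | 0.800 | 0.889 | 0.941 |

## VI. Conclusion

For equal link costs, we determined the best guarantee that Laplacian matrix sampling admits in terms of the budget and the unbudgeted optimum. Averaging independent random matchings attains it under three cost models. Deterministic designs have a loss of strictly larger order when $r>0$. For the asymptotic mean-square rate, we found the exact value for integer average-degree budgets as $r\to1$. Its value at fixed $r\in(0,1)$ remains open.

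## Appendix

*Proof of Lemma III.1.* By Edmonds' theorem [16], a vector $x\ge0$ is a convex combination of matchings if and only if $\sum_{e\ni i}x_e\le1$ for every node $i$ and $\sum_{e\subseteq S}x_e\le(|S|-1)/2$ for every node set $S$ of odd size.

The first condition holds because $\sum_{e\ni i}x_e=L(x)_{ii}\le1$. For the second, let $L_S:=\sum_{e\subseteq S}x_eb_eb_e^\top$. Then $0\preceq L_S\preceq L(x)\preceq I$, and $L_S$ has rank at most $|S|-1$. Hence
$$2\sum_{e\subseteq S}x_e=\operatorname{tr}L_S\le|S|-1.$$
Carathéodory's theorem bounds the size of the support. □

*Proof of Lemma III.2.* Put
$$u_s:=\frac d{2+(d-1)\mu},\qquad u_c:=\frac{2d}{d+1+(d-1)\mu}=\frac{d(1+r)}{d+r}\ge1.$$
By (5),
$$h_d(u,1)-h_d(u,\mu)=2(1-\mu)\,u\,(1-u/u_c).$$
So the minimum in (6) equals $h_d(u,\mu)$ for $0\le u\le u_c$ and $h_d(u,1)$ for $u\ge u_c$.

The parabola $h_d(\cdot,1)$ peaks at $d/(d+1)<u_c$, and $h_d(\cdot,\mu)$ peaks at $u_s\le d$. The optimal step is therefore $\min\{u_s,u_c\}$. The condition $u_s\le u_c$ is equivalent to $d-3\le(d-1)\mu$, that is, to $(d-2)r\le1$. Finally,
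$$h_d(u_s,\mu)=\mu u_s,\qquad h_d(u_c,1)=u_c\Big(2-\frac{d+1}du_c\Big).$$
Substituting $\mu=(1-r)/(1+r)$ gives the two expressions in (7). □

*Proof of Lemma III.3.* We have $0<a_2\le a_1$, and $g_\theta(k)=a_1^2k/((2a_1-a_2)+a_2k)$. This proves the first statement.

For $k\ge1$,
$$(1-\theta)h_k(u,\mu)+\theta h_k(u,1)=2a_1u-u^2\,\frac{2a_1+(k-1)a_2}k.\tag{9}$$
The maximum of (9) over all real $u$ is $g_\theta(k)$. It is attained at $u=a_1k/(2a_1+(k-1)a_2)\in[0,k]$. Also, $g_\theta(0)=0=h_0$.

Write the inner minimum in (6) as a minimum over $\theta\in[0,1]$. The resulting objective is continuous, concave in $(u_k)$, and affine in $\theta$, on compact convex domains. The minimax theorem lets us exchange the maximum and minimum. Maximizing each $u_k$ separately gives the claim. □

*Proof of Theorem IV.1.* The activated links are covered by $\kappa$ matchings, so $c_{\rm time}\le\mathbb E\kappa=d$. By (5), $I-\mathbb E[W^2]=H(\Lambda)$, where $H(z):=\mathbb E[h_\kappa(u_\kappa,z)]$. Since $H$ is concave,
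$$H(z)\ge\min\{H(\mu),H(1)\}=\Psi(r,d)\qquad\text{for }z\in[\mu,1].$$
By (2), the eigenvalues of $\mathbb E[W^2]$ on $\mathbf 1^\perp$ thus lie in $[0,1-\Psi(r,d)]$. The matrix $\mathbb E[W^2]-J$ vanishes on $\mathbf 1$, so $\rho(W)\le1-\Psi(r,d)$. □

*Proof of Lemma IV.2.* If $r=0$, take a large complete graph and the vertices of a centered regular simplex. Their inner products are $-1/(m-1)$.

Now let $r>0$, so that $\mu<1$. Choose $\nu\in(\mu,1)$ with $\nu-\mu\le\epsilon/4$. Then choose $\delta\in(0,\epsilon/2]$ with $(\nu-\delta)/(1+\delta)\ge\mu$.

Let $N=n^2$, and draw $s_1,\dots,s_N\in\{\pm1\}^n$ with independent entries of mean $1-\nu$. Products of vectors below are coordinatewise. For $S\subseteq[n]$, let $\chi_S(v):=\prod_{t\in S}v_t$. Consider two properties.

(a) For every $S\ne\emptyset$, the mean $\frac1N\sum_a\chi_S(s_a)$ is within $\delta$ of $(1-\nu)^{|S|}$.

(b) For every $A\subseteq[N]$ with $1\le|A|\le3$, the mean of the coordinates of $\prod_{a\in A}s_a$ is within $\delta$ of $(1-\nu)^{|A|}$.

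By Hoeffding's inequality and a union bound, the probability that either fails is at most
$$2^{n+1}e^{-N\delta^2/2}+2N^3e^{-n\delta^2/2},$$
which tends to zero. Fix an outcome satisfying both, with $2^n\ge1/\epsilon$.

Let $V=\{\pm1\}^n$, and join each $v$ to $vs_1,\dots,vs_N$. Since $1-\nu+\delta<1$, none of the products in (b) equals $\mathbf 1$. Hence $G$ is simple, $N$-regular, and triangle-free.

With all link weights equal to $1/N$, the functions $\chi_S$ form an eigenbasis of the Laplacian, with eigenvalues $1-\frac1N\sum_a\chi_S(s_a)$. By (a), the eigenvalues with $S\neq\emptyset$ lie in $[\nu-\delta,1+\delta]$. Thus $G$ is connected, and dividing this Laplacian by $1+\delta$ gives (2).

Finally, put $y_v=v/\sqrt n$. These unit vectors sum to zero. Properties 1) and 2) follow from (b) with $|A|=1$ and $|A|=2$, because $|(1-\nu)^t-(1-\mu)^t|\le\epsilon/2$ for $t=1,2$. □

*Proof of Theorem IV.3.* Let $\theta$ attain the minimum in Lemma III.3. Define unit vectors
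$$z_i:=\big(\sqrt{1-\theta}\,y_i,\ \sqrt\theta\,e_i\big),$$
and let $Z$ be the matrix with rows $z_i$. Since $\|Z\|_F^2=m$ and $\operatorname{tr}(Z^\top JZ)=\theta\le1$, we have $\mathbb E\|WZ\|_F^2\le m\rho(W)+1$. Writing $(WZ)_i$ for row $i$, we get
$$1-\rho(W)\le\epsilon+\frac1m\sum_i\mathbb E\big[1-\|(WZ)_i\|^2\big].\tag{10}$$

Fix a realization of $W$ and a row $i$ with $k$ nonzero off-diagonal entries. We claim that
$$1-\|(WZ)_i\|^2\le g_\theta(k)+2\epsilon+8k\epsilon/\mu.\tag{11}$$
If $k=0$, the left side is zero. If $8k\epsilon/\mu>1$, the right side exceeds one. Assume that neither case holds.

Collect the nonzero off-diagonal entries in $w\in\mathbb R^k$, and let $u$ be their sum. Then $(WZ)_i=(1-u)z_i+\sum_jw_jz_j$. By Lemma IV.2, for distinct neighbors $j,l$ of $i$,
$$|\langle z_i,z_j\rangle-(1-a_1)|\le\epsilon,\qquad|\langle z_j,z_l\rangle-(1-2a_1+a_2)|\le\epsilon.$$
If these errors were zero, $\|(WZ)_i\|^2$ would equal
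$$R:=1-2a_1u+a_2u^2+(2a_1-a_2)\|w\|^2.$$

We bound $R$ in two ways. First, $\|w\|^2\ge u^2/k$ and the maximum of (9) is $g_\theta(k)$, so $R\ge1-g_\theta(k)$. Second, $a_2\ge a_1^2$ and $2a_1-a_2\ge a_1\ge\mu$, so $R\ge\mu\|w\|^2$.

The errors change the squared norm by at most
$$\epsilon\,(1+2\|w\|_1)^2\le2\epsilon+8k\epsilon\|w\|^2\le2\epsilon+(8k\epsilon/\mu)R.$$
Consequently,
$$\|(WZ)_i\|^2\ge(1-8k\epsilon/\mu)\,(1-g_\theta(k))-2\epsilon,$$
which implies (11).

Let $\hat g$ be the piecewise linear interpolation of $g_\theta$ at the nonnegative integers. It is concave and increasing, so Jensen's inequality gives
$$\frac1m\sum_i\mathbb E[g_\theta(k_i)]\le\hat g(c_{\rm avg}(W))\le\hat g(d)=\mathbb E[g_\theta(\kappa)]=\Psi(r,d).$$
Averaging (11) and substituting into (10) completes the proof. □

*Proof of Corollary IV.4.* Since $c_{\rm avg}\le c\le c_{\rm time}$, Theorem IV.1 gives $\Gamma_c\ge\Psi$. Theorem IV.3 with $\epsilon\to0$ gives $\Gamma_c\le\Psi$.

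For integer $d$, the ratio $\Psi(r,d)/(1-r^2)$ decreases in $r$. This is clear in the second case of (7). In the first case, the ratio is $d/[(1+r)(d+1-(d-3)r)]$, and its denominator has derivative $4-2(d-3)r>0$. The limit as $r\to1$ is $\phi(d)$.

Theorem IV.1 with $r=r(G)$ now shows that the infimum in (8) is at least $\phi(d)$. Conversely, the graphs in Theorem IV.3 satisfy $1-r(G)^2\ge1-r^2$. Letting $\epsilon\to0$ and then $r\to1$ gives equality. □

*Proof of Theorem V.1.* *Left inequality.* It is trivial for $d\le2$, so let $t:=d/2>1$. By [14, Theorem 1.1], any Laplacian $\Lambda$ has a reweighted subgraph with at most $\lceil t(m-1)\rceil\le dm/2$ links whose Laplacian $L$ satisfies $\Lambda\preceq L\preceq\Lambda/\beta$, where
$$\beta:=\Big(\frac{\sqrt t-1}{\sqrt t+1}\Big)^2\ge1-\frac4{\sqrt t}\ge1-\frac6{\sqrt d}.$$
Apply this to (2). By (1), a multiple of $L$ achieves a gap of at least $f(\beta\mu)\ge\beta f(\mu)$.

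*Right inequality.* Take the triangle-free graph of Lemma IV.2 with $\epsilon<1-\mu$. Let $L=L(\alpha)\ne0$ have at most $dm/2$ links. By (1), it suffices to bound $\lambda_2(L)$ under the normalization $\lambda_m(L)=1$.

The matrix $A:=I-L$ is then positive semi-definite and entrywise nonnegative, with unit row sums. Let $\sigma:=\operatorname{tr}(A)/m$. Testing $L$ on the centered vectors $y_i$ gives
$$\lambda_2(L)\le\frac1m\sum_{(i,j)\in E}\alpha_{ij}\|y_i-y_j\|^2\le(\mu+\epsilon)(1-\sigma).\tag{12}$$

Let $S$ be the set of nodes with activated degree at most $4d$, so that $|V\setminus S|\le m/4$. For $i\in S$, let $N_i$ be its activated neighbors in $S$. No two nodes of $N_i$ are adjacent. The Cauchy–Schwarz inequality for the form $A$ therefore gives
$$\Big(\sum_{j\in N_i}A_{ij}\Big)^2\le A_{ii}\,\mathbf 1_{N_i}^\top A\mathbf 1_{N_i}=A_{ii}\sum_{j\in N_i}A_{jj}.$$
Each node lies in at most $4d$ of the sets $N_i$. A second application of Cauchy–Schwarz yields
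$$\sum_{i\in S}\sum_{j\in N_i}A_{ij}\le\sqrt{\sigma m\cdot4d\sigma m}=2\sqrt d\,\sigma m.$$

The entries of $A$ sum to $m$, and those in a row or column outside $S$ sum to at most $m/2$. Thus $1\le\sigma+2\sqrt d\,\sigma+1/2$, which means $\sigma\ge\sigma_0:=1/(2+4\sqrt d)$.

The function $f$ is increasing and concave on $[0,1]$, and $\mu f'(\mu)=rf(\mu)$. Using (12) and letting $\epsilon\to0$, we conclude that
$$\Gamma_{\rm det}(r,d)\le f(\mu(1-\sigma_0))\le(1-r\sigma_0)f(\mu).\qquad\square$$

*Proof of Lemma V.2.* The map $\Phi(X):=\mathbb E[WXW]$ acts on $\mathcal S$. It preserves the semi-definite order and is self-adjoint for the trace inner product. Moreover, $\mathbb E[\Pi_\tau^\top\Pi_\tau]-J=\Phi^\tau(I-J)$.

Each $X\in\mathcal S$ lies between $\pm\|X\|(I-J)$. So $\|\Phi^\tau(I-J)\|$ is the operator norm of $\Phi^\tau$ on $(\mathcal S,\|\cdot\|)$. By Gelfand's formula, $\rho_\infty$ is the spectral radius of $\Phi$, and $\rho_\infty\le\rho$.

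Splitting $X$ into its positive and negative parts gives $|\langle X,\Phi X\rangle|\le\langle|X|,\Phi|X|\rangle$. The spectral radius is therefore the largest eigenvalue of $\Phi$, which proves the formula. Finally, for a unit vector $v\perp\mathbf 1$, the choice $X=vv^\top$ gives $\rho_\infty\ge\mathbb E[(v^\top Wv)^2]\ge(v^\top\mathbb E[W]v)^2$. □

*Proof of Lemma V.3.* Write $w(M):=\sum_{e\in M}w_e$. Say that a random matching has *type* $(s,C)$, with $s\le1$, if its link probabilities are $sx_e$ and $\operatorname{Var}w(M)\le C\sum_ex_ew_e^2$ for all $w$. By Cauchy–Schwarz, the given matching has type $(1,m)$.

We merge two independent copies $M,M'$ of type $(s,C)$ as follows. Delete each link of $M\cup M'$ independently with probability $\delta$. In each surviving component, keep either its links from $M$ or its links from $M'$, according to an independent fair coin. The result $M''$ is a matching, and
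$$\mathbb E[w(M'')\mid M,M']=\frac{1-\delta}2\big(w(M)+w(M')\big).$$
This conditional mean has variance at most $\frac C2\sum_ex_ew_e^2$.

Now condition on $M$ and $M'$. The indicators of two distinct links in $M''$ have covariance $\pm\frac14$ times the probability that the links survive in the same component. Since $M\cup M'$ consists of paths and cycles, the absolute row sums of the conditional covariance matrix are at most
$$\frac14\Big(1+2\sum_{t\ge1}(1-\delta)^t\Big)\le\frac1{2\delta}.$$
The conditional variance is thus at most $\frac1{2\delta}\sum_{e\in M\cup M'}w_e^2$. Its expectation is at most $\frac1\delta\sum_ex_ew_e^2$. Hence $M''$ has type $((1-\delta)s,\ C/2+1/\delta)$.

Apply this operation $K=\lceil\log_2m\rceil$ times, using $\delta=\epsilon/(k(k+1))$ for $k=K,K-1,\dots,1$ in that order. These values sum to less than $\epsilon$, so the final $s$ is at least $1-\epsilon$. The final $C$ is at most
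$$2^{-K}m+\frac1\epsilon\sum_{k\ge1}2^{1-k}k(k+1)\le1+\frac{16}\epsilon\le\frac{17}\epsilon.\qquad\square$$

*Proof of Theorem V.4.* *Upper bound.* Let $n=\lfloor1/\mu\rfloor$ and $q\ge2$. Take the Hamming graph on $[q]^n$, in which words are adjacent when they differ in one position. Its distinct Laplacian eigenvalues are $0,q,\dots,nq$, so $r(G)\le r$ by (1).

Consider a design $W=I-L$ with $c_{\rm avg}\le d$. We may assume $\rho_\infty\le1$. Lemma V.2 with $X$ proportional to $I-J$ then gives $\mathbb E\|W\|_F^2\le m$. For a row with $k_i\ge1$,
$$\sum_jW_{ij}^2\ge1-2L_{ii}+\frac{k_i+1}{k_i}L_{ii}^2\ge1+2L_{ii}-\frac{4k_i}{k_i+1}.$$
The outer inequality also holds when $k_i=0$. Averaging and applying Jensen's inequality gives $\operatorname{tr}(\mathbb EL)/m\le2d/(d+1)$.

Embed a word $v$ as $(e_{v_1}-\mathbf 1/q,\dots,e_{v_n}-\mathbf 1/q)$. These vectors are centered, have squared norm $n(1-1/q)$, and have squared distance $2$ across each link. Therefore
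$$\lambda_2(\mathbb EL)\le\frac{\operatorname{tr}(\mathbb EL)}{mn(1-1/q)}.$$
By Lemma V.2, $1-\rho_\infty\le2\lambda_2(\mathbb EL)$. Letting $q\to\infty$ gives $\Gamma_\infty(r,d)\le4d/((d+1)n)$. Since $n(1-r^2)\to4$ as $r\to1$, the upper bound follows.

*Lower bound.* Fix $\epsilon\le1/25$ such that $D:=\epsilon^{-2}$ is an integer. Suppose that $\mu\le\epsilon^8/2$, and let $\Lambda=L(x)$ satisfy (2) on an arbitrary topology.

*Step 1: construction.* Let $P$ be the orthogonal projector onto the eigenvectors of $\Lambda$ with eigenvalues in $(0,\epsilon^6]$. Let $E_2$ be the set of links with $\|Pb_e\|^2>\epsilon^3$, and let $E_1:=E\setminus E_2$. Write $\Lambda=\Lambda_1+\Lambda_2$ accordingly. Since $\sum_ex_e\|Pb_e\|^2=\operatorname{tr}(P\Lambda P)\le\epsilon^6m$, we have $\sum_{e\in E_2}x_e\le\epsilon^3m$.

Apply Lemmas III.1 and V.3 to the restriction of $x$ to $E_1$, obtaining $M$ with $\mathbb EL_M=s\Lambda_1$. Apply Lemma III.1 to the restriction to $E_2$, obtaining $M'$ with $\mathbb EL_{M'}=\Lambda_2$. With all copies independent, set
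$$\hat\Lambda:=\frac1{sd}\sum_{j=1}^dL_{M_j}+\frac1D\sum_{j=1}^DL_{M_j'},\qquad u:=\frac{2(1-\epsilon)}{1+1/d+3\epsilon},\qquad W:=I-u\hat\Lambda.$$
Then $\mathbb E\hat\Lambda=\Lambda$. The second sum activates at most $D\epsilon^3m=\epsilon m$ links in expectation, so $c_{\rm avg}(W)\le d+2\epsilon$.

For $X\in\mathcal S$ and symmetric $Y$, define
$$T_Y(X):=\operatorname{tr}(YXYX),\qquad\mathcal D(X):=\operatorname{tr}(X\Lambda X),\qquad\mathcal Q(X):=\mathbb E\,T_{\hat\Lambda}(X).$$
Then
$$\|X\|_F^2-\mathbb E\,T_W(X)=2u\mathcal D(X)-u^2\mathcal Q(X).\tag{13}$$
We use three facts:

- $T_Y(X)\le\operatorname{tr}(XY^2X)$, by Cauchy–Schwarz.
- If $Y\succeq0$, then $T_Y(X)=\|Y^{1/2}XY^{1/2}\|_F^2$. Hence $\mathcal Q$ is a positive semi-definite quadratic form.
- If $0\preceq Y\preceq Y'$, then $T_Y(X)\le\operatorname{tr}(Y'XYX)\le T_{Y'}(X)$.

*Step 2: a bound for all $X$.* Let $\mathcal D_i(X):=\operatorname{tr}(X\Lambda_iX)$, and suppress the argument $X$. Independence and $L_M^2=2L_M$ give
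$$\begin{aligned}\mathcal Q&=T_\Lambda+\frac1d\big(s^{-2}\,\mathbb ET_{L_M}-T_{\Lambda_1}\big)+\frac1D\big(\mathbb ET_{L_{M'}}-T_{\Lambda_2}\big)\\&\le T_\Lambda+\frac1d\Big(\frac2s\mathcal D_1-T_{\Lambda_1}\Big)+2\epsilon^2\mathcal D_2\\&\le T_\Lambda+\frac1d\big(2\mathcal D_1-T_{\Lambda_1}\big)+3\epsilon\mathcal D.\end{aligned}$$
Since $0\preceq I-\Lambda\preceq I-\Lambda_1$,
$$2\mathcal D_1-T_{\Lambda_1}=\|X\|_F^2-T_{I-\Lambda_1}\le\|X\|_F^2-T_{I-\Lambda}=2\mathcal D-T_\Lambda.$$
Together with $T_\Lambda\le\mathcal D$, this yields
$$\mathcal Q(X)\le(1+1/d+3\epsilon)\,\mathcal D(X).\tag{14}$$

*Step 3: a bound on the range of $P$.* Let $A_e:=Pb_eb_e^\top P$. For $e\in E_1$, we have $A_e^2\preceq\epsilon^3A_e$. For any vector $v$, apply Lemma V.3 to each coordinate of $\sum_{e\in M}A_ev$ and sum. This shows that
$$\mathbb E\big[(PL_MP-sP\Lambda_1P)^2\big]\preceq\frac{17}\epsilon\sum_{e\in E_1}x_eA_e^2\preceq17\epsilon^2P\Lambda_1P.$$
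Also, $(PL_{M'}P)^2\preceq2PL_{M'}P$. Adding the variances of the independent summands gives
$$\mathbb E\big[(P\hat\Lambda P)^2\big]\preceq(P\Lambda P)^2+\frac{17\epsilon^2}{s^2d}P\Lambda_1P+2\epsilon^2P\Lambda_2P\preceq20\epsilon^2P\Lambda P,$$
where we used $(P\Lambda P)^2\preceq\epsilon^6P\Lambda P$ and $s\ge0.96$. For $X_0:=PXP$, we have $T_{\hat\Lambda}(X_0)=T_{P\hat\Lambda P}(X_0)$. Hence
$$\mathcal Q(X_0)\le20\epsilon^2\,\mathcal D(X_0).\tag{15}$$

*Step 4: combining the bounds.* Put $X_1:=X-X_0$. In an orthonormal eigenbasis of $\Lambda$ on $\mathbf 1^\perp$,
$$\mathcal D(X)=\sum_{i,j}\frac{\lambda_i+\lambda_j}2X_{ij}^2,$$
and $X_0,X_1$ have disjoint supports. So both $\mathcal D$ and $\|\cdot\|_F^2$ are additive over this decomposition. Moreover, $\mathcal D(X_0)\ge\mu\|X_0\|_F^2$ and $\mathcal D(X_1)\ge\frac12\epsilon^6\|X_1\|_F^2$.

Since $\mathcal Q$ is positive semi-definite,
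$$\mathcal Q(X)\le(1+1/\epsilon)\mathcal Q(X_0)+(1+\epsilon)\mathcal Q(X_1).$$
Apply (15) and $u\le2$ to the first term, and (14) and the definition of $u$ to the second. We obtain
$$\frac u2\mathcal Q(X)\le21\epsilon\,\mathcal D(X_0)+(1-\epsilon^2)\mathcal D(X_1).$$
As $\mu\le\epsilon^8/2$, the expression (13) is therefore at least
$$2u\big[(1-21\epsilon)\mathcal D(X_0)+\epsilon^2\mathcal D(X_1)\big]\ge2u(1-21\epsilon)\mu\|X\|_F^2.$$

Finally, use $W$ with probability $d/(d+2\epsilon)$ and $I$ otherwise. This meets the budget $c_{\rm avg}\le d$ and multiplies (13) by that probability. By Lemma V.2 and $4\mu\ge1-r^2$,
$$\frac{\Gamma_\infty(r,d)}{1-r^2}\ge\frac d{d+2\epsilon}\cdot\frac{(1-\epsilon)(1-21\epsilon)}{1+1/d+3\epsilon}$$
for all $r$ sufficiently close to one. The right side tends to $d/(d+1)$ as $\epsilon\to0$. □
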